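# Adaptive and Minimax Optimal In-context Nonparametric Regression with Transformers of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one transformer architecture, whose size depends only on the covariate dimension $d$, is minimax optimal for in-context regression at every smoothness $\alpha>0$. It has a single softmax or ReLU attention head per layer and no positional encoding. Given $n$ examples, one choice of weights attains mean squared error $O(n^{-2\alpha/(2\alpha+d)})$, with no logarithmic loss, simultaneously over all Hölder balls and all uniformly bounded Besov balls with $p\ge1$ and $\alpha>d(1/p-1/2)_+$. Pretraining by empirical risk minimisation on $\Gamma\to\infty$ sequences attains this rate in the worst case if and only if $\Gamma=\Omega(n^{2\alpha/(2\alpha+d)}\log n)$. Our construction turns the random covariates into memory addresses and then runs a multiscale thresholding estimator in parallel across the tokens.

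## 1 Introduction

A pretrained transformer (Vaswani et al., 2017) can solve a new prediction problem from examples in its prompt, with its weights held fixed. This is known as in-context learning (ICL; Brown et al., 2020).

In regression, one prompt may come from a function with a jump and the next from a polynomial. The two call for different bandwidths and for smoothers of different orders. One might therefore expect a network that handles all such tasks to grow with both the prompt length and the highest smoothness it can exploit. We show that it need not grow with either.

### 1.1 Related Work

Kim et al. (2024) and Shen et al. (2025) obtain optimal or nearly optimal in-context rates with polynomially many parameters in $n$. Ma et al. (2025) prove adaptation to task difficulty under mixture priors. Seo and Kim (2026) treat mixtures of manifolds with logarithmic depth and polynomial width.

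Two papers are closest to ours. Write $\psi_n=\psi_n(\alpha):=n^{-2\alpha/(2\alpha+d)}$ for the minimax rate (Stone, 1982).

Ching et al. (2026, Theorem 3.2) attain $\psi_n$ over an $\alpha$-Hölder ball with $\Theta(\log n)$ parameters and $\Omega(\psi_n^{-1}\log^3n)$ pretraining sequences. Their network imitates a local polynomial estimator, and its width grows with $\alpha$. They prove the result for linear and two-head ReLU attention, and outline a softmax version with $\Theta(\log^2n)$ layers. We adopt their framework and their overall plan of proof.

Anato et al. (2026) treat Besov balls for $d=1$ by implementing Lepski's method with softmax attention. They obtain the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ with order $n^{3/2}\log^3n$ parameters and $n^{5/2}\log^5n$ sequences. Their kernel has a fixed order, and a twice differentiable design density is encoded in the weights. Neither paper shows that its pretraining budget is necessary.

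### 1.2 Contribution

For softmax and ReLU attention, we strengthen the main theorem of Ching et al. in three ways.

1. **Size.** Depth and width depend on neither $n$ nor $\alpha$.
2. **Adaptation.** The same weights attain $\psi_n$ for all $\alpha$, with no upper limit, and over spatially inhomogeneous Besov balls. This also removes the logarithm in the rate of Anato et al., in every dimension and for an unknown, non-smooth design density.
3. **Pretraining.** The requirement falls to order $\psi_n^{-1}\log n$, and we prove that empirical risk minimisation needs this many sequences, logarithm included.

The construction uses the nonlinearity of attention, and we make no claim for purely linear attention.

Several ingredients come from elsewhere. Tokens are viewed as parallel processors by Weiss et al. (2021) and Sanford et al. (2024), who assume access to positions. Random features serve as identifiers in graph networks (Abboud et al., 2021). Log-free Besov adaptation is classical in Gaussian sequence models (Donoho and Johnstone, 1995; Zhang, 2005). Our threshold is a Lipschitz relative of false discovery rate thresholding (Abramovich et al., 2006). Our smoothers are built from finite differences, as in Kerkyacharian et al. (2001), and pairing their order with the bandwidth follows Lepski (1990).

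### 1.3 Overview

Section 2 defines the model, the networks and an auxiliary estimator. Section 3 states the results and Section 4 explains the ideas. Complete proofs are in Appendices A–E.

### 1.4 Notation

Let $[n]:=\{1,\dots,n\}$, $[u]_t:=(-t)\vee u\wedge t$ and $\operatorname{ramp}(u):=0\vee u\wedge1$. Scalar operations act entrywise on vectors, and $\odot$ is the entrywise product. For $g:[0,1]^d\to\mathbb R$, put
$$\Delta_v^kg(x):=\sum_{r=0}^k(-1)^{k-r}\binom kr g(x+rv),\qquad \omega_k(g,t)_p:=\sup_{\|v\|_\infty\le t}\|\Delta^k_vg\|_p,$$
where the difference is zero if $x+kv\notin[0,1]^d$. Fix $M>0$ throughout.

**Definition 1.1 (Besov ball).** Call $(\alpha,p,\Lambda)$ *admissible* if $p\in[1,\infty]$, $\Lambda>0$ and $\alpha>d(1/p-1/2)_+$. Then $\mathcal B(\alpha,p,\Lambda)$ consists of the Borel functions $g:[0,1]^d\to[-M,M]$ with $\omega_{\lfloor\alpha\rfloor+1}(g,t)_p\le\Lambda t^\alpha$ for all $t>0$.

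This covers the uniformly bounded balls of $B^\alpha_{p,q}$ for every $q$. The Hölder ball $\mathcal H(d,\alpha,M)$ of Ching et al. lies in $\mathcal B(\alpha,\infty,C_{d,\alpha}M)$.

## 2 Problem Set-up

### 2.1 Data Generating Mechanism

Let $n\ge2$. A task is a jointly measurable random function $m:[0,1]^d\to[-M,M]$ with law $P$. Independently of $m$, draw i.i.d. pairs $(X_i,\varepsilon_i)_{i\in[n+1]}$ and set $Y_i:=m(X_i)+\varepsilon_i$. We assume that $X_i$ has a density on $[0,1]^d$ with values in $[c_X,C_X]\subset(0,\infty)$, and that
$$\mathbb E(e^{t\varepsilon_i}\mid X_i)\le e^{t^2/2}\quad\text{for all }t\in\mathbb R.$$
This includes the conditionally centred noise in $[-1,1]$ of Ching et al. Let $\sigma^2:=\mathbb E\varepsilon_1^2$.

The *prompt* consists of $\mathcal D_n:=(X_i,Y_i)_{i\in[n]}$ and $X_{n+1}$. Pretraining uses $\Gamma$ independent copies of the whole sequence, each with its own task.

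### 2.2 Empirical and Population Risk

For a function $f$ of the prompt, let $R(f):=\mathbb E\{Y_{n+1}-f(\mathcal D_n,X_{n+1})\}^2$. Let $\hat R_\Gamma(f)$ be the corresponding average over the pretraining sequences. The excess risk is
$$\mathcal E(f):=R(f)-\sigma^2=\mathbb E\{f(\mathcal D_n,X_{n+1})-m(X_{n+1})\}^2.$$

### 2.3 Transformer Class

Let $\Phi$ be either the row-wise softmax or the entrywise ReLU. All results hold for both choices.

**Definition 2.1 (Transformer).** A transformer of *size* $S$ is a composition of $S$ blocks acting on $\mathbf Z\in\mathbb R^{(n+1)\times S}$. Each block applies
$$\mathbf Z\mapsto\mathbf Z+\Phi\bigl(\mathbf{ZQ}(\mathbf{ZK})^{\mathsf T}\bigr)\mathbf{ZV},$$
and then applies $z\mapsto z+\mathbf W_2(\mathbf W_1z+b_1)_++b_2$ to every row. All parameter matrices are $S\times S$, and all parameters lie in $[-n,n]$.

### 2.4 Transformer-based Estimator

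For $S\ge d+2$, embed the prompt with rows $(X_i^{\mathsf T},Y_i,0,\dots,0)$ for $i\in[n]$ and last row $(X_{n+1}^{\mathsf T},0,\dots,0,1)$. Apply a transformer of size $S$ and return $[\mathbf Z_{n+1,d+1}]_M$. Let $\mathcal F_S$ be the resulting class of predictors, and let $\hat f_\Gamma$ be any measurable minimiser of $\hat R_\Gamma$ over $\mathcal F_S$.

### 2.5 A Multiscale Thresholding Estimator

Put $\ell:=\lceil\log_2n\rceil$, $j_0:=\lceil2\sqrt\ell\rceil$ and $k_j:=\lfloor\ell/j\rfloor+2$. Let $J$ be the largest integer with $2^{Jd}\le n/\ell^5$, and let $b:=2^{-J}$. We assume that $n$ is large enough that $j_0<J$ and $k_{j_0}2^{-j_0}\le1/4$; otherwise the estimator is zero. Write $\mathcal X:=[0,1)^d$.

*Pilot.* Partition $\mathcal X$ into half-open cubes of side $b$, called *cells*. On each cell, let $\tilde m$ be the least squares polynomial of total degree at most $d$, or zero if this is not unique.

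*Smoothing.* Let $\varsigma(x)\in\{\pm1\}^d$ have $l$th entry $+1$ exactly when $x_l<1/2$. For $j_0\le j\le J$, let $V_j:=b\mathbb Z^d\cap[0,2^{-j})^d$ and
$$A_jg(x):=\frac1{|V_j|}\sum_{v\in V_j}\sum_{r=1}^{k_j}(-1)^{r+1}\binom{k_j}{r}g\bigl(x+r\,\varsigma(x)\odot v\bigr).$$
All arguments lie in $\mathcal X$, and $A_J$ is the identity. Put $D_j:=A_j-A_{j-1}$ for $j>j_0$.

*Thresholding.* For a vector $z$ indexed by a finite set with uniform probability measure $\mu$, define $L_t(z):=[z]_{t+1}-[z]_t$ and
$$\operatorname{Th}(z):=z-[z]_5-\sum_{t=5}^{\ell-1}w_tL_t(z),\qquad w_t:=\operatorname{ramp}\bigl(2-2^t\|L_t(z)\|_{L_1(\mu)}\bigr).$$
Thus the slice of $z$ between heights $t$ and $t+1$ is removed unless enough coordinates reach it.

Let $G_j(x):=(x+2^{-j}\mathbb Z^d)\cap\mathcal X$ and $\tau_j:=\kappa\,2^{k_{j-1}+1+\lceil jd/2\rceil}n^{-1/2}$, where $\kappa=\kappa(d,c_X,C_X)$ is given in Lemma A.1. Let $\hat\theta_j(x)$ be the coordinate at $x$ of $\tau_j\operatorname{Th}\bigl(\tau_j^{-1}D_j\tilde m|_{G_j(x)}\bigr)$. Finally, set
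$$\hat m:=A_{j_0}\tilde m+\sum_{j=j_0+1}^J\hat\theta_j,\qquad f_{\rm MS}(\mathcal D_n,X_{n+1}):=[\hat m(X_{n+1})]_M.$$
None of these definitions involves $\alpha$, $p$ or $\Lambda$.

**Theorem 2.2.** *If $(\alpha,p,\Lambda)$ is admissible and $m\in\mathcal B(\alpha,p,\Lambda)$ almost surely, then $\mathcal E(f_{\rm MS})\le C\psi_n$, where $C$ depends only on $d,\alpha,p,\Lambda,M,c_X,C_X$.*

## 3 Main Results

We first show that a transformer of fixed size reproduces this estimator.

**Theorem 3.1.** *There is $S_0$, depending only on $d$, with the following property. For all $S\ge S_0$ and $n\ge2$ there is $f_{\rm TF}\in\mathcal F_S$, depending only on $n,d,M,c_X,C_X$, such that under every distribution in Section 2.1,*
$$\mathbb E(f_{\rm TF}-f_{\rm MS})^2\le C/n,$$
*where $C=C(d,M,c_X,C_X)$. In particular, $f_{\rm TF}$ satisfies the conclusion of Theorem 2.2 for all admissible $(\alpha,p,\Lambda)$ simultaneously.*

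The main theorem concerns the pretrained network.

**Theorem 3.2.** *Fix $S\ge S_0(d)$. If $(\alpha,p,\Lambda)$ is admissible and $m\in\mathcal B(\alpha,p,\Lambda)$ almost surely, then for all $n\ge2$ and $\Gamma\ge1$,*
$$\mathbb E\{R(\hat f_\Gamma)\}-\sigma^2\le C\Bigl(n^{-\frac{2\alpha}{2\alpha+d}}+\frac{\log n}{\Gamma}\Bigr),$$
*where $C$ depends only on $S,d,\alpha,p,\Lambda,M,c_X,C_X$.*

The second term cannot be improved when $\Gamma$ is a power of $n$.

**Theorem 3.3.** *Fix $S\ge S_0(d)$. Let $m\equiv0$, and let the errors be uniform on $\{\pm1\}$ and independent of the covariates. There are $c,C,\Gamma_0>0$, depending only on $S,d,M,C_X$, such that for $\Gamma_0\le\Gamma\le n^2$, every empirical risk minimiser satisfies*
$$\mathbb E\{R(\hat f_\Gamma)\}-\sigma^2\ge c\,\frac{\log n}{\Gamma}\,n^{-C/\log\Gamma}.$$
*Consequently, if $\Gamma=\Gamma_n\to\infty$, then the worst-case expected excess risk over the distributions in Theorem 3.2 is $O(\psi_n)$ if and only if $\Gamma_n=\Omega(\psi_n^{-1}\log n)$.*

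This lower bound is specific to empirical risk minimisation. No such bound holds for all procedures, since $f_{\rm TF}$ needs no pretraining at all.

A single pretrained network can also be optimal for several kinds of task separately.

**Corollary 3.4.** *Fix $S\ge S_0(d)$ and finitely many admissible triples $(\alpha_k,p_k,\Lambda_k)$, and let $P_k$ be task distributions on the corresponding balls. Put $W:=\sum_k\psi_n(\alpha_k)^{-1}$. Pretrain on $\Gamma\ge W\log n$ sequences from $P=W^{-1}\sum_k\psi_n(\alpha_k)^{-1}P_k$. Then, for every $k$, the expected excess risk of $\hat f_\Gamma$ under $P_k$ is $O(\psi_n(\alpha_k))$.*

## 4 Proof Sketches

A local polynomial fit of degree about $\alpha$ requires a linear system that grows with $\alpha$. We instead fit degree $d$ on cells containing only polylogarithmically many points. This pilot is noisy, but its bias is negligible at every smoothness, and it can be evaluated on a regular grid. On a grid, smoothers of any order have explicit binomial weights.

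The order $k_j$ is chosen so that saturation bias is negligible at scale $2^{-j}$. It remains bounded near the optimal scale for each fixed $\alpha$. Thresholding then makes the errors decay geometrically on both sides of that scale, up to a negligible remainder, so no logarithm appears.

The estimator consists of a bounded number of operations on arrays with fewer than $n/\ell^2$ entries. We store these arrays across the tokens, rather than in the width of the network. Token $i$ receives the address $\lfloor NX_{i,1}\rfloor$, where $N=\lfloor n/\ell^2\rfloor$.

The main difficulty is to compute this floor in constant depth with softmax attention. We select a small random set of values, distribute all pairs of them over the tokens, and count comparisons. The resulting ranks form a table of consecutive integers. Attending to the nearest entry of this table performs rounding.

A class of fixed size has entropy $O(\log n)$, which gives Theorem 3.2. For Theorem 3.3, a narrow bump can fit a run of order $\log\Gamma$ positive errors among the sorted queries. The minimiser must fit the noise at least as well, and no predictor of very small excess risk can do so.

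## 5 Summary

A softmax or ReLU transformer whose size depends only on $d$ attains the minimax in-context rate at every smoothness. Its pretraining requirement under empirical risk minimisation is of exact order $\psi_n^{-1}\log n$.

We have not optimised $S_0(d)$, which is large. As in Ching et al., the weights depend on $n$, arithmetic is exact, and training dynamics are not analysed. We do not know whether linear attention admits a result of the same kind.

## A Multiscale Estimation

### A.1 Set-up

In this appendix, constants depend only on the quantities listed in Theorem 2.2. It suffices to treat a fixed $m\in\mathcal B(\alpha,p,\Lambda)$ and large $n$. The balls decrease with $p$, so we may assume $p\le2$. Admissibility then reads
$$p(\alpha+d/2)>d.\tag{1}$$

We use two classical inequalities for $g\in L_p([0,1]^d)$, with constants independent of $g$, $t$ and $b$.

- *Marchaud's inequality* (Johnen and Scherer, 1977). For $1\le k<k'$,
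$$\omega_k(g,t)_p\le Ct^k\Bigl\{\|g\|_p+\int_t^\infty\omega_{k'}(g,u)_p\,u^{-k-1}\,du\Bigr\}.$$
- *The piecewise Whitney inequality* (Brudnyi, 1970; DeVore, 1998, Section 6). There are polynomials $P_Q$ of total degree at most $d$, one for each cell $Q$, with $\sum_Q\|g-P_Q\|_{L_p(Q)}^p\le C\omega_{d+1}(g,b)_p^p$.

For $k\le\alpha$, the first gives $\omega_k(m,t)_p\le Ct^k\log(e/t)$. For $k>\alpha$, we iterate $\omega_{k+1}\le2\omega_k$. Hence
$$\omega_k(m,t)_p\le C2^k(t^\alpha+t^{k-1/2})\qquad\text{for all }k\ge1,\ 0<t\le1.\tag{2}$$

Let $\phi(u):=(u^\nu)_{|\nu|\le d}$. On a cell $Q$ with lower corner $x_Q$, put $\phi_Q(x):=\phi((x-x_Q)/b)$ and
$$H_Q:=\frac1{nb^d}\sum_{i\le n:\,X_i\in Q}\phi_Q(X_i)\phi_Q(X_i)^{\mathsf T}.$$
Let $\mathcal G$ be the event that every $H_Q$ has its spectrum in $[c_1,1/c_1]$, for a sufficiently small $c_1=c_1(d,c_X,C_X)\in(0,1)$. For a random function $F$, write
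$$\langle F\rangle:=\mathbb E\Bigl(\mathbb 1_{\mathcal G}\int_{\mathcal X}F\Bigr),\qquad \|F\|_{*,q}:=\langle|F|^q\rangle^{1/q}.$$

### A.2 Results for Multiscale Estimation

**Lemma A.1.** *We have $\mathbb P(\mathcal G^c)=O(1/n)$. On $\mathcal G$, $\tilde m(x)=\sum_iW_i(x)Y_i$, where the weights depend only on $x$ and the covariates, vanish unless $X_i$ is in the cell of $x$, and satisfy*
$$|W_i(x)|\le\frac{\kappa}{nb^d},\qquad\sum_i|W_i(x)|\le\kappa,\qquad\kappa:=\binom{2d}{d}c_1^{-2}.$$
*Write $\tilde m=m+\bar e+\xi$, where $\xi:=\sum_iW_i\varepsilon_i$. Then, for some $\eta>0$,*
$$\|\bar e\|_{*,2}^2+1/n\le Cn^{-\eta}\psi_n.\tag{3}$$

*Proof.* The matrix $\mathbb EH_Q$ lies between $c_X$ and $C_X$ times the positive definite matrix $\int_{\mathcal X}\phi\phi^{\mathsf T}$. Each entry of $H_Q$ is a sum of independent terms bounded by $1/(nb^d)$, with total variance at most $C_X/(nb^d)$. Since $nb^d\ge\ell^5$, Bernstein's inequality and a union bound give $\mathbb P(\mathcal G^c)\le Cne^{-c\ell^5}$.

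For $x,X_i\in Q$, we have $W_i(x)=(nb^d)^{-1}\phi_Q(x)^{\mathsf T}H_Q^{-1}\phi_Q(X_i)$. The entry of $H_Q$ belonging to the constant monomial shows that $Q$ contains at most $nb^d/c_1$ points. The bounds on the weights follow.

The weights reproduce $P_Q$. By Hölder's inequality, for $x\in Q$,
$$|\bar e(x)|^p\le C|m-P_Q|^p(x)+\frac C{nb^d}\sum_{i\le n:\,X_i\in Q}|m-P_Q|^p(X_i).$$
Integrate over $Q$, take expectations and sum over cells. Since $|\bar e|\le(\kappa+1)M$, Whitney's inequality and (2) give
$$\langle\bar e^2\rangle\le C\langle|\bar e|^p\rangle\le C(b^{\alpha p}+b^{d+1/2}).$$
Now $b^d\le2^d\ell^5/n$, and $\alpha p/d>2\alpha/(2\alpha+d)$ by (1). This proves (3). ∎

**Lemma A.2.** *For $j_0\le j\le J$,*
$$\|A_jg\|_2\le2^{d+k_j}\|g\|_2,\qquad\|A_jm-m\|_p\le C2^{k_j}(2^{-j\alpha}+1/n).$$
*On $\mathcal G$, and conditionally on the covariates, $A_{j_0}\xi(x)/\tau_{j_0+1}$ and $\zeta_j(x):=D_j\xi(x)/\tau_j$, for $j>j_0$, are sub-Gaussian with variance proxy $1$.*

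*Proof.* Split $\mathcal X$ into the $2^d$ cubes on which $\varsigma$ is constant. The first bound is then Minkowski's inequality. The function $A_jm-m$ is, up to sign, an average of differences of order $k_j$ with steps of size at most $2^{-j}$. The second bound follows from (2) and $j(k_j-1/2)\ge\ell$.

For fixed $x$ and $r$, the points $x+r\varsigma(x)\odot v$, $v\in V_j$, lie in distinct cells. The average of $\xi$ over these points is therefore a linear form in the errors whose squared coefficients sum to at most $\kappa^2/(nb^d|V_j|)=\kappa^22^{jd}/n$. So the coefficient vector of $A_j\xi(x)$ has Euclidean norm at most $\kappa2^{k_j+jd/2}n^{-1/2}$. The last claim follows because $k_j\le k_{j-1}$. ∎

**Lemma A.3.** *For every $q\in[1,\infty)$ there is $C_q$, depending only on $q$, such that $\|\operatorname{Th}(z)-z\|_{L_q(\mu)}\le C_q$ for all $z$. If $z=\theta+\zeta$ and*
$$\mu(|\zeta|>t-1)\le2^{-t-1}\quad\text{for }t=5,\dots,\ell,\tag{4}$$
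*then $\mu(\operatorname{Th}(z)\ne0)\le2\mu(|\theta|>1)+2^{-\ell}$.*

*Proof.* We have $|L_t(z)|\le\mathbb 1\{|z|>t\}$, and $w_t>0$ implies $\|L_t(z)\|_{L_1(\mu)}<2^{1-t}$. So we may take $C_q=5+\sum_{t\ge5}2^{(1-t)/q}$.

Let $t$ be the first index with $w_t<1$, or $t=\ell$ if there is none. By telescoping, $\operatorname{Th}(z)$ vanishes where $|z|\le t$. By (4),
$$\mu(|z|>t)\le\mu(|\theta|>1)+2^{-t-1}.$$
This settles the case $t=\ell$. If $t<\ell$, then $\mu(|z|>t)\ge\|L_t(z)\|_{L_1(\mu)}>2^{-t}$, so the last term is at most half the left-hand side. ∎

**Proof of Theorem 2.2.** Put $\theta_j:=D_j(m+\bar e)$, so that $D_j\tilde m=\theta_j+\tau_j\zeta_j$. Since $A_J$ is the identity, on $\mathcal G$ we have
$$\hat m-m=\bar e+A_{j_0}\xi+\sum_{j=j_0+1}^J(\hat\theta_j-\theta_j).\tag{5}$$
The lattices $G_j(x)$ partition $\mathcal X$. The integral of any function over $\mathcal X$ equals the integral over $x$ of its average on $G_j(x)$. Thus Lemmas A.2 and A.3, applied on each lattice, give
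$$\|\hat\theta_j-\theta_j\|_{*,q}\le C_q'\tau_j\qquad\text{for all }q<\infty.\tag{6}$$

Let $j_*:=\lceil\ell/(2\alpha+d)\rceil$, which lies strictly between $j_0$ and $J$ for large $n$. For $j_*\le j\le J$ we have $k_{j-1}\le C$, so
$$\tau_j^2\asymp2^{jd}/n\asymp\psi_n2^{(j-j_*)d},\qquad\tau_j\le C.\tag{7}$$

*Coarse levels.* For all $j>j_0$, we have $\tau_j\asymp2^{\ell/(j-1)+jd/2}n^{-1/2}$. The exponent has derivative at least $1/4$ in $j$, because $j-1\ge2\sqrt\ell$. Hence $\sum_{j_0<j\le j_*}\tau_j\le C\psi_n^{1/2}$. By (3), (6) and Lemma A.2, the terms of (5) other than those with $j>j_*$ have total $\|\cdot\|_{*,2}$-norm at most $C\psi_n^{1/2}$.

*Noise at fine levels.* Fix $j>j_*$, a lattice $G_j(x)$ and covariates in $\mathcal G$. We claim that $\zeta_j$ satisfies (4) with conditional probability at least $1-C/n$. The variable $\mu(|\zeta_j|>t-1)$ has mean at most $2e^{-(t-1)^2/2}\le2^{-t-2}$.

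For $t>\ell^{2/3}$, Markov's inequality bounds the failure probability by $2^{t+2}e^{-(t-1)^2/2}$.

For $t\le\ell^{2/3}$, group the errors according to the $2^{jd}$ dyadic cubes of side $2^{-j}$. The value $\zeta_j(z)$ uses only observations within sup-distance $(2k_{j-1}+1)2^{-j}$ of $z$. So each group affects at most $C$ of the $2^{jd}$ lattice points. The bounded differences inequality then bounds the failure probability by $\exp(-c2^{jd}4^{-t})$. As $2^{jd}\ge n^{d/(2\alpha+d)}$, summing over $t$ proves the claim.

*Risk at fine levels.* Let $\delta_j:=\langle(\theta_j/\tau_j)^2\wedge1\rangle$ and $E_j:=\{\hat\theta_j\ne0\}\cup\{|\theta_j|>\tau_j\}$. The claim and Lemma A.3 give $\langle\mathbb 1_{E_j}\rangle\le3\delta_j+C/n$. Outside $E_j$, the squared error is $\theta_j^2\wedge\tau_j^2$. On $E_j$, use Hölder's inequality and (6) with $q=2/(1-\rho)$. For any fixed $\rho\in(0,1)$, this yields
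$$\|\hat\theta_j-\theta_j\|_{*,2}^2\le C_\rho\tau_j^2(\delta_j+1/n)^\rho.$$
Next, use $(u+v)^2\wedge1\le2|u|^p+2v^2$, Lemma A.2, (3) and (7):
$$\begin{aligned}\delta_j+\frac1n&\le C\bigl\{(2^{-j\alpha}/\tau_j)^p+(n\tau_j)^{-p}+\tau_j^{-2}\|\bar e\|_{*,2}^2\bigr\}+\frac1n\\&\le C\bigl\{2^{-(j-j_*)p(\alpha+d/2)}+\tau_j^{-2}n^{-\eta}\psi_n\bigr\}.\end{aligned}$$
Therefore
$$\|\hat\theta_j-\theta_j\|_{*,2}^2\le C\psi_n2^{-(j-j_*)\{\rho p(\alpha+d/2)-d\}}+C(n^{-\eta}\psi_n)^\rho.$$
By (1), we can fix $\rho$ so close to $1$ that $\rho p(\alpha+d/2)>d$ and $(n^{-\eta}\psi_n)^\rho\le n^{-\eta/2}\psi_n$. Summing square roots over at most $\ell$ levels gives $C\psi_n^{1/2}$.

Thus $\|\hat m-m\|_{*,2}^2\le C\psi_n$. Truncation does not increase the error, so $\mathcal E(f_{\rm MS})\le C_X\|\hat m-m\|_{*,2}^2+4M^2\mathbb P(\mathcal G^c)\le C\psi_n$. ∎

## B Approximation Theory

In this appendix, how large $n$ must be may depend on $d,c_X,C_X$ and the requested accuracy. Network sizes and exponents of $n$ depend only on $d$ and that accuracy.

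### B.1 Regular Prompts

Put $U_i:=X_{i,1}$, $N:=\lfloor n/\ell^2\rfloor$, $K:=\lceil n^{1/20}\rceil$, $h:=n^{-15/16}$ and $\delta:=n^{-1/4}$. For $u\in\{0,\dots,7\}$, let
$$T_j^u:=U_j/h-u,\qquad\mathcal A_u:=\{T_j^u:j\in[n+1]\}\cap[0,1).$$
Call a prompt *regular* if the following hold.

- **(R1)** The event $\mathcal G$ occurs, and $\max_{i\le n}|Y_i|\le n$.
- **(R2)** Each interval $[a/N,(a+1)/N)$, $a=0,\dots,N-1$, contains some $U_i$ with $i\le n$.
- **(R3)** Every $\mathcal A_u$ has more than $K$ elements, and at least one $\mathcal A_u$ has all gaps at least $\delta$.
- **(R4)** All $NU_i$ and $2^JX_{i,l}$ are at distance at least $n^{-6}$ from $\frac12\mathbb Z$. For all indices, each of the following has modulus at least $n^{-6}$:
$$U_i-U_j\ (i\ne j),\quad T_j^u,\quad T_j^u-1,\quad4U_i-T_j^u-T_k^u,\quad\tfrac8\delta(2U_i-T_l^u)-T_j^u-T_k^u.$$

**Lemma B.1.** *A prompt is regular with probability at least $1-C/n$, where $C=C(d,M,c_X,C_X)$.*

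*Proof.* Lemma A.1 and the sub-Gaussian tail give (R1). Condition (R2) fails with probability at most $Ne^{-c_X\ell^2}$.

Each $|\mathcal A_u|$ is binomial with mean at least $c_Xn^{1/16}$, so a Chernoff bound gives the first part of (R3). If all eight sets have a gap below $\delta$, then there are eight pairs of indices responsible. These are disjoint, because the windows $[uh,(u+1)h)$ are. A union bound gives probability at most $\{2C_X^2(n+1)^2h^2\delta\}^8=O(1/n)$.

Finally, (R4) concerns $O(n^4)$ affine forms in independent variables with densities at most $C_X$. Each form has a coefficient of modulus at least one, even when indices coincide. In the last two forms, take the coefficients of $U_j$ and $U_l$ respectively. Each condition therefore fails with probability at most $2C_Xn^{-6}$. ∎

### B.2 Computing with Tokens

A *register* is a function $z=(z_i)_{i\in[n+1]}$ of the regular prompt, defined for all large $n$, with $\max_i|z_i|\le n^C$ for some $C$. Call it *computable* if, for every $A>0$, there is a size $S$ with the following property. For all large $n$, some transformer of size $S$ leaves the $d+2$ input columns unchanged and, on every regular prompt, has a designated column within $n^{-A}$ of $z$ in the maximum norm.

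The input columns are computable, including the query flag $\chi_i:=\mathbb 1\{i=n+1\}$. Networks can be padded with zeros, and run consecutively on disjoint work columns. This gives three closure rules.

1. *Feed-forward operations.* Positive parts of computable registers are computable. So are affine combinations of boundedly many of them with polynomially bounded coefficients. Indeed, set $\mathbf V=0$, use $u=u_+-(-u)_+$, and split a large coefficient into boundedly many factors of modulus at most $n$.
2. *Attention.* Call $s_{ij}$ a *score* if it is a sum of boundedly many products $q_ik_j$ of computable registers. If $v$ is computable, then so is $\sum_j\Phi(s)_{ij}v_j$, using zero–one matrices $\mathbf Q,\mathbf K,\mathbf V$.
3. *Limits.* A register is computable if, for every $A$, it is within $n^{-A}$ of a computable register for all large $n$.

The maps in rules 1 and 2 have polynomial Lipschitz constants on polynomially bounded inputs. It therefore suffices to compute their inputs to a higher polynomial accuracy.

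By rule 1, $\mathbb 1\{z_i>0\}=\operatorname{ramp}(n^Cz_i)$ is computable whenever $z$ is computable and has no value in $(0,n^{-C})$. In particular, integers can be compared. Below, $\beta$ denotes a sufficiently large power of $n$.

**Lemma B.2.** *If $y,z,a,a',v$ are computable, then so are:*

- *(a) the product $y_iz_i$;*
- *(b) the constant register $z_{n+1}$;*
- *(c) the quotient $z_i/y_i$, if all $y_i\ge n^{-C}$;*
- *(d) the sum $\sum_{j\le n}\mathbb 1\{a_i=a'_j\}v_j$, if all non-zero differences $a_i-a_j'$ have modulus at least $n^{-C}$;*
- *(e) $\lfloor z_i\rfloor$, if all $z_i$ are non-negative and at distance at least $n^{-C}$ from $\frac12\mathbb Z$.*

*Proof.* We first make two reductions. For (c), it suffices to prove:

> (c′) If all $|z_i/y_i|\le B$ for a deterministic $B\in[n^{-C'},n^{C'}]$, then some computable $t$ satisfies $|t_i-z_i/y_i|\le Bn^{-1/2}$.

Indeed, using (a), replace $(z,B)$ by $(z-t\odot y,Bn^{-1/2})$, repeat boundedly often and add the results. Rule 3 then applies.

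For (e), it suffices to treat $z_i\le K$. In general $z_i<K^q$ for a fixed $q$. We extract the digit $\lfloor z_i/K^{q-1}\rfloor$, subtract $K^{q-1}$ times this digit, and continue. Every argument stays at distance at least $K^{-q}n^{-C}$ from $\frac12\mathbb Z$.

**ReLU attention.** If $s$ is a score with all $|s_{ij}|\ge n^{-C}$, then
$$(\beta s_{ij}+y_i)_+-(\beta s_{ij})_+=y_i\mathbb 1\{s_{ij}>0\}.$$
So $y_i\sum_j\mathbb 1\{s_{ij}>0\}v_j$ is computable. Taking $s_{ij}=a_i-a_j'\pm n^{-C}/2$ and subtracting gives $y_i\sum_j\mathbb 1\{a_i=a'_j\}v_j$. With $a=a'=U$ this proves (a). With $y=1$ and values $v_j(1-\chi_j)$ it proves (d). The score $\chi_j$ gives (b).

The ranks $r_i:=\sum_j\mathbb 1\{U_j\le U_i\}$ are likewise computable, and they enumerate $[n+1]$. Then $\lfloor z_i\rfloor=\sum_j\mathbb 1\{z_i>r_j\}$ gives (e). For (c′), put $T_j:=B\{2r_j/(n+1)-1\}$ and
$$t_i:=-B+\frac{2B}{n+1}\sum_j\operatorname{ramp}\bigl(\beta(z_i-y_iT_j)\bigr).$$
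The sum is within one of $\#\{j:T_j<z_i/y_i\}$, so $|t_i-z_i/y_i|\le4B/(n+1)$.

**Softmax attention: (a)–(d).** The score $(z_i+\log n)\chi_j$ with values $\chi_j$ returns exactly $g(z_i)$, where $g(u):=e^u/(1+e^u)$. We now use a standard device (see Pinkus, 1999). Since $g''(1)\ne0$ and $g^{(4)}$ is bounded,
$$\frac{g(1+tz_i)+g(1-tz_i)-2g(1)}{t^2g''(1)}=z_i^2+O(t^2z_i^4).$$
With $t=1/\beta$, rule 3 gives squares, and polarisation gives (a). The score $\beta\chi_j$ gives (b).

For (c′), use values $T_j:=B(2U_j-1)$ and the score $-\beta(z_i-y_iT_j)^2$. By (R2), some $T_j$ is within $2B/N$ of $z_i/y_i$. The values farther away than $4B/N$ receive total weight at most $ne^{-n}$. So the error is at most $5B/N$.

For (d), use the score $-\beta(a_i-a'_j)^2(1-\chi_j)$. It vanishes at $j=n+1$ and at the matching indices $j\le n$, of which there are $N_i$, say. Elsewhere it is at most $-n$. With values $v_j(1-\chi_j)$ and $\chi_j$, rule 3 gives the required sum divided by $N_i+1$, and $1/(N_i+1)$, respectively. Apply (c).

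**Softmax attention: nearest values.** Let $z,T$ be computable, and let $\mathcal I\subseteq[n+1]$ be non-empty with computable indicator. Suppose that $|T_j-T_k|$ and $|2z_i-T_j-T_k|$ are at least $n^{-C}$ whenever $j,k\in\mathcal I$ and $T_j\ne T_k$. Then distinct values have squared distances from $z_i$ that differ by at least $n^{-2C}$. The element of $\{T_j:j\in\mathcal I\}$ nearest to $z_i$ is therefore computable, using values $T_j$ and the score
$$-\beta(z_i-T_j)^2-\beta^2\mathbb 1\{j\notin\mathcal I\}.$$

**Softmax attention: (e).** Fix $u\in\{0,\dots,7\}$. Let $a_i$ be the element of $\mathcal A_u$ nearest to $2U_i$, and let $a_i'$ be the element nearest to $4(2U_i-a_i)/\delta$. Both are computable by (R4) and the previous paragraph.

The key $a_i+n^{-7}a_i'$ separates distinct pairs by at least $n^{-13}$. So (d) gives $N_i:=1\vee\#\{j\le n:(a_j,a_j')=(a_i,a_i')\}$, and then
$$r_i^u:=\sum_{j\le n}\mathbb 1\{a_j=a_i\}\,\frac{\mathbb 1\{a_j'<a_j\}}{N_j}.$$
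This counts the distinct pairs $(a_i,a')$ with $a'<a_i$ that occur among the first $n$ tokens. It is always a non-negative integer.

Suppose that $\mathcal A_u$ has all gaps at least $\delta$, and take $a,a'\in\mathcal A_u$. By (R2), some $i\le n$ has $|2U_i-a-\delta a'/4|\le2/N$. Since $2/N<\delta/4$, we get $a_i=a$. Since $8/(N\delta)<\delta/2$, we then get $a_i'=a'$. So every pair occurs, and $r^u$ takes all the values $0,\dots,K$.

For each $u$, let $t_i^u$ be the value of $r^u$ nearest to $z_i-1/2$. It is computable because $z_i$ is separated from $\frac12\mathbb Z$. Each $t^u_i$ is a non-negative integer, and by (R3) at least one equals $\lfloor z_i\rfloor$. Hence $\lfloor z_i\rfloor=\max_ut_i^u\mathbb 1\{t_i^u<z_i\}$ is computable. ∎

For integers $a\ge0$ and $a'\ge1$, the number $(a+1/4)/a'$ has floor $\lfloor a/a'\rfloor$ and is at distance at least $1/(4a')$ from $\frac12\mathbb Z$. So integer division and remainders are also available.

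Let $I$ be a product of boundedly many integer intervals, with $|I|\le N$. Identify it with $\{0,\dots,|I|-1\}$ lexicographically, and assign to token $i$ the index
$$\iota_i:=\lfloor NU_i\rfloor\bmod|I|.$$
By (R2), every index is held by some token $i\le n$. An *array* $F:I\to\mathbb R$, which may depend on the prompt, is *computable* if the register $F(\iota_i)$ is. The coordinates of the index are computable by integer division, and the entrywise operations above apply to arrays.

**Lemma B.3.** *Let $F:I\to\mathbb R$ and $\pi:I\to\mathbb Z$ be computable arrays, and let $a$ be a computable integer register. Then $\sum_{\iota\in I:\,\pi(\iota)=a_i}F(\iota)$ is computable.*

*Proof.* With $N_j:=1\vee\#\{k\le n:\iota_k=\iota_j\}$, the sum equals $\sum_{j\le n}\mathbb 1\{a_i=\pi(\iota_j)\}F(\iota_j)/N_j$. Apply Lemma B.2. ∎

In particular, we may look up an array at a computed index, or sum it over some of its coordinates. Taking $a_i$ to be a function of the index that token $i$ holds in another index set, we may store the result as a new array.

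### B.3 Transformer Construction

**Proposition B.4.** *The constant register $\hat m(X_{n+1})$ is computable.*

*Proof.* We use a number of the preceding operations that depends only on $d$.

*Step 1: tables.* Let $q_0:=2^{\lfloor\ell/3\rfloor}$. For $q\in[q_0]$, compute the number of divisors $\nu(q)=\sum_{q'\in[q_0]}\mathbb 1\{q'\text{ divides }q\}$. Then
$$2^t=\sum_{q\in[q_0]}q\,\mathbb 1\{q\text{ divides }q_0,\ \nu(q)=t+1\},\qquad0\le t\le\lfloor\ell/3\rfloor.$$
The identity $t=\sum_{u=0}^3\lfloor(t+u)/4\rfloor$ extends this table to $t\le\ell$. For $0\le k,r\le k_{j_0}$, counting binary strings gives
$$\binom kr=\sum_{0\le q<2^{k_{j_0}}}\mathbb 1\Bigl\{q<2^k,\ \sum_{t=0}^{\ell-1}\bigl(\lfloor q/2^t\rfloor\bmod2\bigr)=r\Bigr\}.$$
Since $k_{j_0}=O(\sqrt\ell)$, every index set used has size at most $n^{2/3+o(1)}\le N$. We also obtain the arrays $(-1)^r$, $k_j$ and $\tau_j$, noting that $1\le\kappa\le n$ for large $n$.

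*Step 2: the pilot.* Label the cells by $\mathcal C:=\{0,\dots,2^J-1\}^d$. Each token computes its label $\lfloor X_i/b\rfloor$, its offset $X_i/b-\lfloor X_i/b\rfloor$ and the monomials of that offset. Broadcast the label $c$ and offset $o$ of the query by Lemma B.2(b).

Lemma B.2(d), keyed by cell, gives the entries of $H_Q$ and of $(nb^d)^{-1}\sum_{i\le n:X_i\in Q}\phi_Q(X_i)Y_i$ as arrays on $\mathcal C$. These linear systems have dimension $\binom{2d}d$, and $\det H_Q\ge1/n$ for large $n$. Cramer's rule therefore gives the array
$$y(a):=\tilde m\bigl(b(a+o)\bigr),\qquad a\in\mathcal C.$$

*Step 3: smoothing.* For $j_0\le j\le J$ and $a\in\mathcal C$, put
$$n_j:=2^{J-j},\qquad a^{(j)}:=n_j\lfloor a/n_j\rfloor+(c\bmod n_j),\qquad x_{j,a}:=b(a^{(j)}+o).$$
As $a$ varies, $x_{j,a}$ visits every point of $G_j(X_{n+1})$ equally often, and $x_{j,c}=X_{n+1}$. The signs $\varsigma(x_{j,a})$ come from comparing $a^{(j)}$ with $2^{J-1}$. For each $\epsilon\in\{0,1\}^d$, a look-up gives
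$$F_\epsilon(j,r,a):=y\bigl(a^{(j)}+r\,\varsigma(x_{j,a})\odot\{(a\bmod n_j)+n_j\epsilon\}\bigr),\qquad r\in[k_{j_0}].$$
The argument lies in $\mathcal C$ because $k_{j_0}2^{-j_0}\le1/4$. The array has at most $\ell^22^{Jd}\le N$ entries.

Lemma B.3, with $\pi$ encoding $(j,r,\lfloor a/n_j\rfloor)$, gives the average $\bar F_\epsilon(j,r,a)$ of $F_\epsilon(j,r,a')$ over those $a'$ with $\lfloor a'/n_j\rfloor=\lfloor a/n_j\rfloor$. In this average, $b(a'\bmod n_j)$ runs through $V_j$. Its $2^d$ shifts by $bn_j\epsilon$ together run through $V_{j-1}$. Hence
$$A_j\tilde m(x_{j,a})=\sum_r(-1)^{r+1}\binom{k_j}r\bar F_0(j,r,a),$$
and, for $j>j_0$,
$$A_{j-1}\tilde m(x_{j,a})=2^{-d}\sum_\epsilon\sum_r(-1)^{r+1}\binom{k_{j-1}}r\bar F_\epsilon(j,r,a).$$

*Step 4: thresholding.* Form the array $L_t(D_j\tilde m(x_{j,a})/\tau_j)$, indexed by $(j,t,a)$. It again has at most $\ell^22^{Jd}$ entries. Averaging its modulus over $a$ gives the weights $w_t$ at every level. A look-up at $a=c$ and sums over $t$ and $j$ now give $\hat m(X_{n+1})$. ∎

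## C Covering Numbers of Transformers

**Lemma C.1.** *There are $C_1=C_1(S)$ and $\mathcal N\subseteq\mathcal F_S$, with $|\mathcal N|\le n^{C_1}$, such that each $f\in\mathcal F_S$ has a representative $f'\in\mathcal N$ satisfying $|f-f'|\le n^{-3}$ on all prompts with $\max_{i\le n}|Y_i|\le n$.*

*Proof.* Let $B\ge n\ge2$. Suppose that the input and parameters of an attention or feed-forward layer are bounded entrywise by $B$. Then its output is bounded by $B^C$, and it is $B^C$-Lipschitz jointly in input and parameters, where $C=C(S)$. This holds because a layer combines boundedly many matrix products with ReLU or softmax, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$.

There are only $2S$ layers, so the prediction is $n^{C'}$-Lipschitz in the parameters, with $C'=C'(S)$. Take a grid of mesh $n^{-C'-3}$ for each of the at most $7S^3$ parameters. ∎

## D Risk Decomposition

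The following oracle inequality is of a standard type.

**Theorem D.1.** *For every $f\in\mathcal F_S$, we have $\mathbb E\,\mathcal E(\hat f_\Gamma)\le2\mathcal E(f)+C(\Gamma^{-1}\log n+n^{-1})$, where $C=C(S,M)$.*

*Proof.* Put $g_f:=f(\mathcal D_n,X_{n+1})-m(X_{n+1})$, so $|g_f|\le2M$. Let $\hat{\mathcal E}(f)$ be the pretraining average of $g_f^2-2\varepsilon_{n+1}g_f$. It has mean $\mathcal E(f)$, and $\hat f_\Gamma$ minimises it.

Let $\lambda:=1/\{8(1+M^2)\}$. The noise assumption, and the bound $e^{-t}\le1-2t/3$ on $[0,1/2]$, give
$$\mathbb Ee^{-\lambda(g_f^2-2\varepsilon_{n+1}g_f)}\le\mathbb Ee^{-3\lambda g_f^2/4}\le e^{-\lambda\mathcal E(f)/2}.$$
By independence of the sequences and Jensen's inequality,
$$\mathbb E\max_{f\in\mathcal N}\{\mathcal E(f)/2-\hat{\mathcal E}(f)\}\le\frac{\log|\mathcal N|}{\lambda\Gamma}.$$
Replacing any $f$ by $f'$ changes $g_f^2-2\varepsilon_{n+1}g_f$ by at most
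$$(4M+2|\varepsilon_{n+1}|)\Bigl(n^{-3}+2M\,\mathbb 1\bigl\{\max_{i\le n}|Y_i|>n\bigr\}\Bigr).$$
This does not depend on $f$ and has mean at most $C/n$. Therefore
$$\mathbb E\,\mathcal E(\hat f_\Gamma)\le2\,\mathbb E\hat{\mathcal E}(\hat f_\Gamma)+C(\Gamma^{-1}\log n+n^{-1}).$$
Finally, $\mathbb E\hat{\mathcal E}(\hat f_\Gamma)\le\mathbb E\hat{\mathcal E}(f)=\mathcal E(f)$. ∎

## E Proofs of Main Results

**Proof of Theorem 3.1.** Apply Proposition B.4 with accuracy $1/n$. One further block adds the resulting column to column $d+1$, whose query entry is zero. The size depends only on $d$, and $|f_{\rm TF}-f_{\rm MS}|\le1/n$ on regular prompts. On other prompts the difference is at most $2M$, so Lemma B.1 gives the bound. For the finitely many remaining $n$, take the zero network and enlarge $C$. The last assertion follows from Theorem 2.2, since $1/n\le\psi_n$. ∎

**Proof of Theorem 3.2.** Apply Theorem D.1 with $f=f_{\rm TF}$, and then Theorem 3.1. ∎

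**Proof of Theorem 3.3.** Define the gain $\Psi(f):=-\Gamma\hat{\mathcal E}(f)$. It is the pretraining sum of $2\varepsilon_{n+1}f-f^2$, and $\hat f_\Gamma$ maximises it. Put $q:=\lfloor\frac12\log_2\Gamma\rfloor$ and $g:=(M\wedge1)q$. We take $\Gamma_0$ large, which also makes $n\ge\Gamma_0^{1/2}$ large.

*Some transformer has gain at least $g$.* Sort the pretraining queries by their first coordinate. With probability at least $1-2C_X\Gamma^2n^{-5}$, all gaps are at least $n^{-5}$. Form $\lfloor\Gamma/q\rfloor$ disjoint blocks of $q$ consecutive queries. With probability at least $1-\exp(-\lfloor\Gamma/q\rfloor\Gamma^{-1/2})$, some block has all its errors equal to $+1$. Both events hold with probability at least $3/4$.

If that block spans $[u_-,u_+]$, consider the following function of $u=X_{n+1,1}$:
$$(M\wedge1)\bigl\{\operatorname{ramp}\bigl(n^5(u-u_-)+1\bigr)-\operatorname{ramp}\bigl(n^5(u-u_+)\bigr)\bigr\}.$$
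An absolute number of feed-forward layers with weights at most $n$ represents it exactly. So it lies in $\mathcal F_S$, after increasing $S_0$ if necessary. It equals $M\wedge1$ on the block and zero at the other queries. Hence $\Psi(\hat f_\Gamma)\ge g$. Since all $|Y_i|=1$, the representative from Lemma C.1 satisfies
$$\Psi(\hat f_\Gamma')\ge g-(2+2M)\Gamma n^{-3}\ge g/2.$$

*Predictors with small excess risk have smaller gain.* Put
$$\lambda:=\frac{2(C_1+2)\log n}{g},\qquad v:=M^2e^{-2\lambda M}\,\frac{\log n}{\Gamma}.$$
The power series of $\cosh$ shows that $\cosh(2\lambda t)\le1+t^2e^{2\lambda M}/M^2$ for $|t|\le M$. So if $\mathcal E(f)=\mathbb Ef^2\le v$, then
$$\mathbb Ee^{\lambda\Psi(f)}\le\{\mathbb E\cosh(2\lambda f)\}^\Gamma\le(1+\Gamma^{-1}\log n)^\Gamma\le n.$$
Markov's inequality gives $\mathbb P(\Psi(f)\ge g/2)\le n^{-C_1-1}$. By a union bound, with probability at least $1-1/n$, no such $f\in\mathcal N$ has gain at least $g/2$.

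*Conclusion.* With probability at least $1/2$, we therefore have $\mathcal E(\hat f'_\Gamma)>v$, and so $\mathcal E(\hat f_\Gamma)\ge v/2-n^{-6}$. For large $\Gamma_0$,
$$e^{-2\lambda M}\ge n^{-C/\log\Gamma}\ge1/n,$$
so $v\ge4n^{-6}$. Thus $\mathbb E\,\mathcal E(\hat f_\Gamma)\ge v/8$, which is the stated bound.

For the equivalence, sufficiency is Theorem 3.2. Conversely, suppose that the worst-case risk is $O(\psi_n)$. The zero function lies in every ball, and we need only consider those $n$ with $\Gamma_n\le n^2$. Since $\Gamma_n\to\infty$, eventually $n^{-C/\log\Gamma_n}\ge\psi_n^{1/2}$. The lower bound then forces $\Gamma_n=\Omega(\psi_n^{-1/2})$. This makes $n^{-C/\log\Gamma_n}$ bounded away from zero, and a second application gives $\Gamma_n=\Omega(\psi_n^{-1}\log n)$. ∎

**Proof of Corollary 3.4.** Let $\mathcal E_k$ be the excess risk under $P_k$. Apply Theorem D.1 to the mixture with $f=f_{\rm TF}$, and multiply by $W$:
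$$\sum_k\frac{\mathbb E\,\mathcal E_k(\hat f_\Gamma)}{\psi_n(\alpha_k)}\le2\sum_k\frac{\mathcal E_k(f_{\rm TF})}{\psi_n(\alpha_k)}+C\Bigl(\frac{W\log n}{\Gamma}+\frac Wn\Bigr).$$
The right-hand side is $O(1)$ by Theorem 3.1, because the same $f_{\rm TF}$ serves every $k$. Every term on the left is non-negative, so each is $O(1)$. ∎
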